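# THE ACCURACY OF SUB-SDP RELAXATIONS: AN APPROXIMATE CONVERSE OF CHORDAL DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sub-SDP (SSDP) relaxation of a semidefinite program keeps the semidefinite constraint only on small principal submatrices. Wang, Zheng, Ye, and Boyd proposed such relaxations for sensor network localization and left open how far they apply to general programs. We answer this question, up to polynomial factors, for the worst-case additive error on a given sparsity graph. The error is small if the graph can be reduced to small treewidth by deleting a random edge set that contains each edge with small probability. We prove a converse for every graph. Let $\Delta$ be the maximum degree. If blocks of order $k$ have error at most $c\,\varepsilon^{10}/\log^6(2\Delta)$, then deletion probability $\varepsilon$ suffices to make the treewidth polynomial in $k$, $1/\varepsilon$, and $\log(2\Delta)$. Consequently, on a subgraph-closed class, blocks of order polynomial in $\varepsilon^{-1}\log(2\Delta)$ reach error $\varepsilon$ if and only if the class has strongly sublinear separators. For graphs that exclude a fixed minor, a separate dual argument shows that order $O(\varepsilon^{-1/2}\log(2/\varepsilon))$ suffices at any degree.

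**Key words.** semidefinite programming, principal submatrix, chordal graph, matrix completion, graph separator, sensor network localization

**AMS subject classifications.** 90C22, 15A83, 05C83

## 1. Introduction.

Large semidefinite programming (SDP) problems are usually sparse, but their matrix variable is dense. A natural remedy is to require positive semidefiniteness only of selected small principal submatrices. Wang, Zheng, Ye, and Boyd [26] called this the sub-SDP (SSDP) approach. They applied it to sensor network localization, with one block for each edge (ESDP) or for each closed neighborhood (NSDP). They proved that NSDP loses nothing on a chordal graph, and they observed good accuracy for ESDP on random networks. They closed by asking for a theoretical explanation and by raising the question of whether the approach extends to general SDP problems.

The setting for that question is a program

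$$
\begin{array}{ll}
\text{maximize} & C\bullet Z\\
\text{subject to} & A_l\bullet Z=\beta_l\quad\forall l,\\
& Z\succeq 0,
\end{array}\tag{1.1}
$$

with sparsity graph $G$. Two distinct indices are adjacent in $G$ if some data matrix has a nonzero entry at that position. We want to know for which $G$ small blocks are accurate, whatever the data may be.

The classical sufficient condition is small treewidth. It rests on the completion theorem of Grone, Johnson, Sá, and Wolkowicz [19] and underlies chordal decomposition [15, 21]. Beyond this exact case, [23] studied accuracy certificates for ESDP; [4] estimated the error of blocks of order $k$ for dense matrices; and [5, 25] bounded the error of clique blocks on particular nonchordal graphs. In discrete optimization, Baker's method [1] deletes a small random part of a graph to reach small treewidth. Dvořák [10] abstracted this property as fractional treewidth-fragility, and [24] showed that it makes local linear relaxations accurate.

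The closest converse that we know comes from operator algebras. Fu, Li, and Zhang [14] (see also [8]) showed that the maximal and reduced uniform Roe algebras of a space of bounded geometry coincide only if the space has property A. For bounded-degree graphs, that property amounts to fragility [13, 24]. In our terms, their theorem is a qualitative statement about bounded-degree graphs in which the data may be placed on any fixed power of the graph.

We prove a quantitative converse that holds for each individual graph, with the data confined to its edges (Theorem 2.4). Up to polynomial changes in the block order, the accuracy, and the logarithm of the maximum degree, SSDP is accurate for all data exactly when edge deletion followed by chordal decomposition succeeds. The error is additive and worst case, and the blocks are principal submatrices in the given coordinates.

Throughout, $G=(V,E)$ is a finite simple graph with $n$ vertices, at least one edge, and maximum degree $\Delta$. We write $Z_{(S)}$ for the principal submatrix indexed by $S$, $A\bullet Z$ for $\mathrm{Tr}(AZ)$, and $\|\cdot\|_1$ for the sum of the absolute values of all entries. The weight of a set is the sum of the weights of its elements. Logarithms have base 2, and $c_1,c_2,\dots$ are positive absolute constants. For $0<\varepsilon<1$ we put

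$$
b=\varepsilon^{-1}\log(2\Delta).
$$

## 2. Sub-SDP relaxations and their loss.

Let $\mathcal S$ be a family of subsets of $V$, called blocks, such that every vertex and every edge lies in a block. The associated relaxation of (1.1) replaces $Z\succeq0$ by $Z_{(S)}\succeq0$ for all $S\in\mathcal S$. Let $F^{\mathcal S}$ be the set of symmetric matrices with unit diagonal that satisfy these constraints. Let $F^{SDP}$ be the set of positive semidefinite matrices with unit diagonal.

**DEFINITION 2.1.** *The loss of $\mathcal S$ on $G$ is*

$$
\gamma(G,\mathcal S)=\sup_{Z\in F^{\mathcal S}}\ \min_{W\in F^{SDP}}\ \max_{ij\in E}|Z_{ij}-W_{ij}|.
$$

*If $\mathcal S$ consists of all sets of at most $k$ vertices, where $k\ge2$, we write $F^k$ and $\gamma_k(G)$.*

Every family with blocks of order at most $k$ has loss at least $\gamma_k(G)$, however many blocks it uses. The next proposition explains what the loss measures.

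**PROPOSITION 2.2.** *Let $\gamma=\gamma(G,\mathcal S)$.*

(a) *$\gamma$ is the least number such that, for every symmetric $C$ supported on the edges of $G$,*

$$
\max_{Z\in F^{\mathcal S}}C\bullet Z\le\max_{W\in F^{SDP}}C\bullet W+\gamma\|C\|_1 .
$$

(b) *If $Z$ has any diagonal and $Z_{(S)}\succeq0$ for all $S\in\mathcal S$, then some $W\succeq0$ has the same diagonal and satisfies $|Z_{ij}-W_{ij}|\le\gamma\sqrt{Z_{ii}Z_{jj}}$ for all $ij\in E$.*

*Proof.* For (a), write $\max_{ij\in E}|Z_{ij}-W_{ij}|=\max_{\|C\|_1\le1}C\bullet(Z-W)$ and exchange $\min_W$ with $\max_C$. For (b), scale the diagonal to one. An index with $Z_{ii}=0$ has zero entries within all of its blocks. It can be given a row of the identity before the completion and a zero row afterward. ∎

Part (b) applies to every program (1.1) with sparsity graph $G$. It also covers the localization models of [26]. Their constraints say that the blocks of $Y-X^TX$ are positive semidefinite, where $X$ holds the estimated positions. By (b), there is a matrix satisfying the full semidefinite constraint, with the same positions and the same individual traces $\tau_i=(Y-X^TX)_{ii}$. Its squared sensor-anchor distances are unchanged, and its squared sensor-sensor distances on edges change by at most $2\gamma\sqrt{\tau_i\tau_j}$.

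We compare the loss with a purely combinatorial quantity. Recall that a graph has treewidth less than $k$ exactly when it has a chordal supergraph whose cliques have at most $k$ vertices.

**DEFINITION 2.3.** *The deletion rate $\varphi_k(G)$ is the minimum of $\max_{e\in E}\Pr(e\in D)$ over all random sets $D\subseteq E$ such that $G-D$ always has treewidth less than $k$.*

This is the edge version of the notion in [10]. The edges need not be deleted independently. Our main result is the following.

**THEOREM 2.4.** *There are absolute constants $c_1,c_2>0$ such that the following hold for every graph $G$, every $k\ge2$, and every $0<\varepsilon<1$.*

(i) *$\gamma_k(G)\le2\varphi_k(G)$.*

(ii) *If*

$$
\gamma_k(G)\le\frac{c_1\,\varepsilon^{10}}{\log^6(2\Delta)},
$$

*then $\varphi_K(G)\le\varepsilon$ for every integer $K\ge\big(k\,\varepsilon^{-1}\log(2\Delta)\big)^{c_2}$.*

Part (i) follows quickly from chordal completion. For part (ii), section 3 shows that a graph with a large deletion rate contains a shallow minor of large girth and average degree above 12. Section 4 builds on that minor a matrix that passes all tests of order $k$ and has no nearby completion. Section 5 draws the consequences for classes of graphs.

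## 3. Theoretical analyses of the sparsity graph.

The girth of a graph is the length of its shortest cycle.

**DEFINITION 3.1.** *A graph $\Gamma$ is a depth-$r$ minor of $G$ if there are disjoint branch sets $T_u\subseteq V$, one for each vertex $u$ of $\Gamma$, with the following properties. Each $T_u$ has a center from which all of $T_u$ is within distance $r$ in $G[T_u]$. For each edge $uv$ of $\Gamma$, some edge of $G$ joins $T_u$ to $T_v$.*

**THEOREM 3.2.** *For every graph $G$, every $0<\varepsilon<1$, and every integer $g\ge2$, at least one of the following holds.*

(i) *$\varphi_K(G)\le\varepsilon$ for every integer $K\ge c_3\,16^g\,b^{31}$.*

(ii) *$G$ has a minor $\Gamma$ of depth at most $c_3\,\varepsilon^{-2}b^3$, with girth greater than $g$ and $|E(\Gamma)|>6|V(\Gamma)|$.*

The depth in (ii) does not depend on $g$, which is essential below.

The idea of sampling a graph of large girth from a power of an expanding graph appears in Kun [22], as a finite analogue of a theorem of Gaboriau and Lyons [16]. We need two further things. We must extract an expanding part from an arbitrary weighted graph with only polynomial losses. We must also obtain disjoint branch sets, because each vertex of $G$ carries only one row of the matrix variable.

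### 3.1. Finding an expanding part.

An *$(h,B,M)$-chain* in $G$ consists of a nonempty set $U\subseteq V$, weights $\pi:U\to[2^{-B},1]$, and a transition matrix $P$ on $U$ such that:

- $\pi(u)P(u,v)=\pi(v)P(v,u)$ and $P(u,u)\ge1/2$;
- $P(u,v)=0$ unless $u=v$ or $uv\in E$;
- every $S\subseteq U$ with $\pi(S)\le M$ satisfies

$$
\sum_{u\in S,\ v\in U\setminus S}\pi(u)P(u,v)\ge h\,\pi(S).\tag{3.1}
$$

**LEMMA 3.3.** *Let $B=\lceil4b\rceil$, $h=\varepsilon/(8B)$, $M\ge1$, and $K\ge2MB$. If $\varphi_K(G)>\varepsilon$, then $G$ has an $(h,B,M)$-chain.*

*Proof.* By the minimax theorem there are edge weights $w\ge0$ with $w(E)=1$ such that $w(D)>\varepsilon$ whenever $G-D$ has treewidth less than $K$. We try to construct a set $D$ that violates this. First put all edges of weight zero into $D$, and ignore the vertices that are then isolated.

Let $\pi(v)=\sum_{e\ni v}w_e$, so that $\pi(V)=2$. Call $\ell(v)=\lfloor\log\pi(v)\rfloor$ the level of $v$. (Grouping vertices by the magnitude of their weights is a familiar device; see [10, 24].) For an edge $e=uv$,

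$$
|\ell(u)-\ell(v)|\le1+\log\frac{\pi(u)}{w_e}+\log\frac{\pi(v)}{w_e}.
$$

A distribution on at most $\Delta$ points has entropy at most $\log\Delta$, so $\sum_{e\ni v}w_e\log(\pi(v)/w_e)\le\pi(v)\log\Delta$. Hence

$$
\sum_{uv\in E}w_{uv}|\ell(u)-\ell(v)|\le1+2\log\Delta\le2\log(2\Delta).
$$

Divide the integers into bands of $B$ consecutive values, with a uniformly random offset. The expected weight of the edges whose ends have levels in different bands is at most $2\log(2\Delta)/B\le\varepsilon/2$. Fix an offset for which this weight is at most $\varepsilon/2$, and put these edges into $D$.

For an integer $j$, let $V_j$ consist of the vertices whose level is at most $j$ and lies in the band of $j$. Each vertex belongs to at most $B$ of the sets $V_j$. On $V_j$ the rescaled weight $\pi_j=2^{-j-1}\pi$ takes values in $[2^{-B},1]$, and it is at least $1/2$ on the vertices of level $j$.

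For each $j$ separately, start with $U=V_j$ and repeat the following step as long as possible. Choose a nonempty $S\subseteq U$ such that $\pi_j(S)\le M$ and the edges between $S$ and $U\setminus S$ have weight at most $2h\pi(S)$. Put those edges into $D$, and remove the *piece* $S$ from $U$.

Suppose that for some $j$ this process stops with $U\neq\emptyset$. For distinct $u,v\in U$ set $P(u,v)=w_{uv}/(2\pi(u))$, and put the remaining probability on the diagonal. Then $(U,\pi_j,P)$ is an $(h,B,M)$-chain.

Otherwise every $V_j$ is partitioned into pieces, each containing at most $2M$ vertices of level $j$, and

$$
w(D)\le\frac\varepsilon2+2h\sum_j\pi(V_j)\le\frac\varepsilon2+4hB=\varepsilon .
$$

Eliminate the vertices of $G-D$ in order of increasing level, each time making the remaining neighbors of the eliminated vertex into a clique. This produces a chordal supergraph. If $u$ is a remaining neighbor when $v$ is eliminated, then $G-D$ has a path from $v$ to $u$ whose interior vertices were eliminated before $v$. The path stays within one band, so it lies in $V_j$ for $j=\ell(u)$. It avoids $D$, so $u$ belongs to the piece of $V_j$ that contains $v$.

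There are at most $B$ possible values of $j$, and each accounts for at most $2M$ vertices, with $v$ itself included in the count. All cliques therefore have at most $2MB\le K$ vertices. This contradicts the choice of $w$. ∎

The next estimate is a standard truncation argument for Markov chains; compare [17]. Write $p_r(u,v)=P^r(u,v)/\pi(v)$.

**LEMMA 3.4.** *In an $(h,B,M)$-chain with $h\le1$, we have $p_r(u,v)\le2/M+2^Be^{-h^2r/6}$ for all $u,v\in U$ and $r\ge2$.*

*Proof.* Use the inner product weighted by $\pi$, and let

$$
\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2 .
$$

Let $f\ge0$ satisfy $\sum_x\pi(x)f(x)=1$, and put $\bar f=\max(f-1/M,0)$. The support of $\bar f$ has weight at most $M$. Applying (3.1) to the level sets of $\bar f^2$, and then the Cauchy–Schwarz inequality, gives

$$
h\|\bar f\|^2\le\tfrac12\sum_{x,y}\pi(x)P(x,y)\,|\bar f(x)^2-\bar f(y)^2|\le\sqrt{2\mathcal E(\bar f)}\;\|\bar f\| .
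$$

Since $\mathcal E(f)\ge\mathcal E(\bar f)$ and $\bar f^2\ge f^2-2f/M$, we get $\mathcal E(f)\ge\frac{h^2}2(\|f\|^2-2/M)$. The eigenvalues of $P$ lie in $[0,1]$, so $\|Pf\|^2\le\|f\|^2-\mathcal E(f)$. Thus

$$
\|Pf\|^2-2/M\le(1-h^2/2)\,(\|f\|^2-2/M).
$$

Apply this repeatedly to $f_i^u=p_i(u,\cdot)$. These functions satisfy $f^u_{i+1}=Pf^u_i$ and $\|f^u_0\|^2=1/\pi(u)\le2^B$. It follows that $\|f^u_i\|^2\le2/M+2^Be^{-h^2i/2}$. Finally, $p_r(u,v)=\langle f^u_{\lfloor r/2\rfloor},f^v_{\lceil r/2\rceil}\rangle$ and $\lfloor r/2\rfloor\ge r/3$. ∎

### 3.2. Sampling the minor.

*Proof of Theorem 3.2.* Take $B$ and $h$ from Lemma 3.3. Let $t\ge2$ be the least integer with $2^Be^{-h^2t/6}\le(200t)^{-2}$, and put

$$
\delta=(200t)^{-2},\qquad s=3t,\qquad M=2\cdot16^g\,\delta^{-3}.
$$

Since $1/h\le2B^2$, we have $t=O(B/h^2)=O(\varepsilon^{-2}b^3)=O(b^5)$. Hence $2MB=O(16^gb^{31})$. If $c_3$ is large enough and (i) fails, Lemma 3.3 gives an $(h,B,M)$-chain. By Lemma 3.4,

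$$
p_r(u,v)\le16^{-g}\delta^3+\delta^{r/t}\le2\delta\qquad\forall\,r\ge t.\tag{3.2}
$$

Because $\pi\le1$, we also have $P^r(u,v)\le2\delta$ for $r\ge t$.

*The random graph.* Give a sequence $\omega=(x_0,\dots,x_s)$ in $U$ the mass

$$
\mu(\omega)=\pi(x_0)\prod_{i<s}P(x_i,x_{i+1}).
$$

The mass is invariant under reversal, and every coordinate has marginal $\pi$. A *route* is a sequence of positive mass with $x_0\ne x_s$, identified with its reversal.

Make the following choices independently. Declare each $u\in U$ a *terminal* with probability $\delta\pi(u)$. Mark each route with probability

$$
\frac{16\,\mu(\omega)}{\delta\,\pi(x_0)\pi(x_s)}\le\frac{16\,p_s(x_0,x_s)}{\delta}\le32\delta^2\le1 .
$$

A route is *present* if it is marked and both of its ends are terminals. This happens with probability $16\delta\mu(\omega)$. The present routes are the edges of a multigraph on the terminals. The expected number of terminals is $\delta\pi(U)$, and the expected number of present routes is

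$$
8\delta\sum_x\pi(x)\big(1-P^s(x,x)\big)\ge7\delta\pi(U).
$$

*Defects.* We bound the expected numbers of four kinds of configuration.

(a) *A present route with $x_i=x_j$ for some $j-i\ge t$.* For fixed $i,j$, the sequences with this property have mass $\sum_x\pi(x)P^{j-i}(x,x)\le2\delta\pi(U)$. The expected number is at most $32(s+1)^2\delta^2\pi(U)$.

(b) *Two present routes with a common vertex but no common end.* Such routes are present independently. For fixed $i,j$, the pairs with $x_i=x'_j$ have product mass $\sum_x\pi(x)^2\le\pi(U)$. The expected number is at most $256(s+1)^2\delta^2\pi(U)$.

(c) *Two present routes with exactly one common end $u$ such that, when both are read from $u$, $x_i=x'_j$ for some $i+j\ge t$.* Both are present with probability $256\,\delta\,\mu(\omega)\mu(\omega')/\pi(u)$. By reversibility,

$$
\sum_{u,x}\pi(u)P^i(u,x)P^j(u,x)=\sum_x\pi(x)P^{i+j}(x,x)\le2\delta\pi(U).
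$$

The expected number is at most $512(s+1)^2\delta^2\pi(U)$.

(d) *A cycle of length $j$ in the multigraph, with $2\le j\le g$.* A cycle with vertices $u_1,\dots,u_j$ and routes $\omega_1,\dots,\omega_j$ is present with probability $16^j\prod_i\big(\mu(\omega_i)/\pi(u_i)\big)$. By (3.2), the expected number is at most

$$
\sum_{j=2}^g16^j\,\mathrm{Tr}(P^{js})\le\pi(U)\sum_{j=2}^g16^j\big(16^{-g}\delta^3+\delta^{3j}\big)\le3\delta^3\pi(U).
$$

Since $800(s+1)^2\delta\le0.32$, the four bounds sum to less than $\delta\pi(U)/2$. Some outcome therefore satisfies

$$
\#\{\text{present routes}\}-\#\{\text{defects}\}>6\,\#\{\text{terminals}\}.
$$

Fix such an outcome. Discard one route from each defect, and then discard the isolated terminals. What remains is a simple graph $\Gamma$ of girth greater than $g$ with $|E(\Gamma)|>6|V(\Gamma)|$. From now on we consider only the surviving routes.

*Branch sets.* The *core* of a terminal $u$ consists of the vertices $x_0,\dots,x_t$ of all routes that end at $u$, read from $u$. It is connected and has radius at most $t$ about $u$.

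Distinct cores are disjoint. To see this, suppose that a vertex lies in the core of $u$ through a route $\omega$ and in the core of $u'\ne u$ through a route $\omega'$. If $\omega=\omega'$, its two positions differ by at least $s-2t=t$, which is defect (a). If $\omega\ne\omega'$, then by (b) and (d) the routes have exactly one common end $z$, and we may assume $z\ne u$. When $\omega$ is read from $z$, the vertex has position at least $2t$. This is defect (c).

Likewise, by (b), (c), and (d), a vertex at one of the positions $t,\dots,2t$ of a route lies on no other route.

For each route, choose a direction, say from $u$ to $v$. Let $i$ be the last position in $[t,2t]$ at which the route is in the core of $u$. Let $j\le2t$ be the first later position at which it is in the core of $v$. The vertices $x_{i+1},\dots,x_{j-1}$ lie in no core and on no other route. Attach them to $u$.

Let $T_u$ be the core of $u$ together with all vertices attached to it. These sets are disjoint and have radius at most $2t$. For the route above, $x_{j-1}x_j$ is an edge of $G$ between $T_u$ and $T_v$. Thus $\Gamma$ is a depth-$2t$ minor of $G$, and (ii) holds. ∎

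## 4. Theoretical analyses of SSDP.

### 4.1. Relation between SSDP and SDP.

Local solutions whose correlations decay geometrically along paths were used by Charikar, Makarychev, and Makarychev [6]. We verify positivity through the generating function of nonbacktracking walks [2]. This requires only girth of order $\log k$, which is why the bound on $K$ in Theorem 2.4 is polynomial in $k$.

Let $L$ be the least positive integer with $0.9^Lk^4L^2\le1/9$. Then $L=O(\log k)$.

**LEMMA 4.1.** *Let $\Gamma$ have girth greater than $2L$, and give its edges arbitrary signs $\sigma_{uv}\in\{-1,1\}$. Then some $Z\in F^k$, indexed by $V(\Gamma)$, has $Z_{uv}=0.8\,\sigma_{uv}$ on every edge.*

*Proof.* Let $\rho=0.9$. The sign of a walk is the product of the signs of its edges. If $u$ and $v$ are at distance $j\le L$, they are joined by a unique path of length at most $L$, and we let $\Phi_{uv}$ be $\rho^j$ times its sign. In particular $\Phi_{uu}=1$. For all other pairs let $\Phi_{uv}=0$. The matrix $Z=\frac89(\Phi+\frac18I)$ has the required diagonal and edge entries. It remains to prove that $\Phi_{(S)}\succeq-\frac18I$ whenever $|S|\le k$.

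Let $H$ be the subgraph formed by $S$ and all paths of length at most $L$ between its members. It has $N\le k^2L$ vertices. Let $A_j(u,v)$ be the sum of the signs of the nonbacktracking walks of length $j$ from $u$ to $v$ in $H$. By the girth assumption, the nonbacktracking walks of length at most $L$ from a given vertex are paths with distinct endpoints. Therefore $\Phi_{(S)}$ is a principal submatrix of $\sum_{j=0}^L\rho^jA_j$.

For the same reason, at most $N^{m+1}$ nonbacktracking walks from a given vertex have length in $(mL,(m+1)L]$. Bounding the operator norm by the largest absolute row sum, and using $\rho^LN^2\le1/9$, we obtain

$$
\Big\|\sum_{j>L}\rho^jA_j\Big\|\le\sum_{m\ge1}\rho^{mL}N^{m+1}\le\frac18 .\tag{4.1}
$$

This count also shows that $R(z)=\sum_{j\ge0}z^jA_j$ converges absolutely and uniformly on $[0,\rho]$.

Let $\Lambda$ be the diagonal matrix of degrees in $H$. Extending a walk by one step gives $A_1^2=A_2+\Lambda$ and $A_jA_1=A_{j+1}+A_{j-1}(\Lambda-I)$ for $j\ge2$. Hence

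$$
R(z)\big(I-zA_1+z^2(\Lambda-I)\big)=(1-z^2)I .
$$

Thus $R(z)$ is symmetric, continuous, and nonsingular on $[0,\rho]$, with $R(0)=I$. It follows that $R(\rho)\succ0$. Together with (4.1), this gives $\sum_{j=0}^L\rho^jA_j\succeq-\frac18I$. ∎

**LEMMA 4.2.** *Let $r\ge1$. If $G$ has a depth-$r$ minor $\Gamma$ of girth greater than $2L$ with $|E(\Gamma)|>6|V(\Gamma)|$, then $\gamma_k(G)\ge(40r)^{-2}$.*

*Proof.* Choose the signs $\sigma_{uv}$ independently and uniformly. A labeling $\xi\in\{-1,1\}^{V(\Gamma)}$ violates $uv$ if $\xi_u\xi_v\ne\sigma_{uv}$. By Hoeffding's inequality, a fixed labeling violates at most a quarter of the edges with probability at most $e^{-|E(\Gamma)|/8}<2^{-|V(\Gamma)|}$. We can therefore fix signs for which every labeling violates more than a quarter of the edges.

Now let $z_u$, $u\in V(\Gamma)$, be any unit vectors. Labeling them by a random hyperplane [18] violates $uv$ with probability $\angle(z_u,\sigma_{uv}z_v)/\pi$. Consequently,

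$$
\angle(z_u,\sigma_{uv}z_v)>\pi/4\quad\text{for some edge }uv\text{ of }\Gamma.\tag{4.2}
$$

Take $Z$ from Lemma 4.1. Define $Z'$ on $V$ by $Z'_{xy}=Z_{uv}$ for $x\in T_u$ and $y\in T_v$, where $u=v$ is allowed. Vertices outside the branch sets receive rows of the identity. Repeating rows and columns preserves positive semidefiniteness, so $Z'\in F^k$.

Let $W\in F^{SDP}$ be within $\gamma=\gamma_k(G)$ of $Z'$ on all edges, and write $W$ as a Gram matrix of unit vectors. We may assume $\gamma\le0.01$. Along an edge inside a branch set, the angle between the two vectors is at most $\arccos(1-\gamma)\le2\sqrt\gamma$. Along an edge that represents $uv$, after one vector is multiplied by $\sigma_{uv}$, the angle is at most $\arccos(0.79)<0.67$.

Apply (4.2) to the vectors at the centers of the branch sets. The triangle inequality for angles gives $4r\sqrt\gamma+0.67>\pi/4$, so $\sqrt\gamma>1/(40r)$. ∎

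*Proof of Theorem 2.4.* (i) We use the theorem of [19]: a partial symmetric matrix specified on the diagonal and on the edges of a chordal graph has a positive semidefinite completion if all of its fully specified principal submatrices are positive semidefinite.

Let $Z\in F^k$, and let $D$ be a random set attaining $\varphi_k(G)$. Restrict $Z$ to a chordal supergraph of $G-D$ with cliques of at most $k$ vertices, and complete it to $W^D\in F^{SDP}$. The mean $W$ of $W^D$ lies in $F^{SDP}$. All entries of $Z$ and $W^D$ lie in $[-1,1]$, so $|Z_{ij}-W_{ij}|\le2\Pr(ij\in D)$ for $ij\in E$.

(ii) Apply Theorem 3.2 with $g=2L$. Its second alternative, combined with Lemma 4.2, gives

$$
\gamma_k(G)\ge(40c_3)^{-2}\varepsilon^4b^{-6}=\frac{(40c_3)^{-2}\,\varepsilon^{10}}{\log^6(2\Delta)}.
$$

This is excluded if $c_1<(40c_3)^{-2}$, so the first alternative holds. Since $L=O(\log k)$ and $k\ge2$, we have $c_316^{2L}b^{31}\le(kb)^{c_2}$ for a suitable $c_2$. ∎

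### 4.2. A dual certificate.

The next upper bound uses no edge deletion and does not involve $\Delta$.

Fix a linear order on $V$. A vertex $u$ is *weakly $j$-reachable* from $v$ if some path of length at most $j$ from $v$ to $u$ has $u$ as its largest vertex. It is *strongly $j$-reachable* if, in addition, all interior vertices of that path are smaller than $v$. Let $\mathrm{wcol}_j$ and $\mathrm{scol}_j$ be the largest numbers of vertices so reachable from a single vertex, that vertex included. These are the usual generalized coloring numbers of the reversed order, and $\mathrm{scol}_j\le\mathrm{wcol}_j$.

**THEOREM 4.3.** *Fix an order on $V$, a number $0<\varepsilon<1$, and an integer $r\ge1$. Put $a_j=\mathrm{wcol}_{j+1}\,e^{-j\sqrt\varepsilon}$. For every $k\ge\max(2,\mathrm{scol}_r)$,*

$$
\gamma_k(G)\le\varepsilon+\frac{72}{\varepsilon}\Big(\sum_{j\ge0}a_j\Big)\Big(\sum_{j\ge r}a_j\Big).
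$$

The proof truncates a Cholesky factorization of the dual slack matrix. Deriving decay of inverses and their factors from polynomial approximation is classical [7, 3]. Here the weak coloring numbers control how the errors accumulate at vertices of large degree.

*Proof.* We verify the inequality in Proposition 2.2(a). Let $\|C\|_1=1$ and $d_v=\sum_u|C_{uv}|$. Discard the vertices with $d_v=0$, and let $\Omega=\mathrm{Diag}(d)$.

The full SDP and its dual are strictly feasible. So there are an optimal $W$ and a vector $y$ such that $Q=\mathrm{Diag}(y)-C\succeq0$, $QW=0$, and $\sum_vy_v=C\bullet W$. In particular $y_v=(CW)_{vv}\le d_v$. Since $\Omega\pm C\succeq0$ by diagonal dominance, the matrix

$$
A=\Omega^{-1/2}Q\,\Omega^{-1/2}+\varepsilon I
$$

has its spectrum in $[\varepsilon,3]$.

Let $A^x$ be its principal submatrix on $\{v:v\le x\}$, and let $\psi_x=(A^x)^{-1}e_x$, extended by zeros. The vectors $\psi_x$ form an $A$-orthogonal basis, with $\psi_x^TA\psi_x=\psi_x(x)\ge1/3$. Hence

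$$
A=\sum_xf_xf_x^T,\qquad f_x=A\psi_x/\sqrt{\psi_x(x)},
$$

and $f_x$ vanishes on the vertices smaller than $x$.

The Chebyshev expansion of $1/z$ on $[\varepsilon,3]$ has the form $\sum_{j\ge0}q_j(z)$, where $q_j$ is a polynomial of degree $j$ and

$$
|q_j(z)|\le\frac2{\sqrt{3\varepsilon}}\Big(\frac{\sqrt3-\sqrt\varepsilon}{\sqrt3+\sqrt\varepsilon}\Big)^j\le\frac{2e^{-j\sqrt\varepsilon}}{\sqrt{3\varepsilon}}.\tag{4.3}
$$

Put $\psi_{x,j}=q_j(A^x)e_x$, again extended by zeros. Let $f_{x,j}$ be $A\psi_{x,j}/\sqrt{\psi_x(x)}$ with its entries at vertices smaller than $x$ set to zero. Then $f_x=\sum_jf_{x,j}$. If $\psi_{x,j}(v)\ne0$, then $x$ is weakly $j$-reachable from $v$. If $f_{x,j}(u)\ne0$, then $u$ is strongly $(j+1)$-reachable from $x$.

The matrix $\Psi_j$ with columns $\psi_{x,j}$ thus has at most $\mathrm{wcol}_j$ nonzero entries in each row. Its columns have Euclidean norm at most the right side of (4.3). The Cauchy–Schwarz inequality gives

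$$
\|\Psi_j\|^2\le\frac4{3\varepsilon}\,\mathrm{wcol}_j\,e^{-2j\sqrt\varepsilon}.
$$

Each row of $A\Psi_j$ has norm at most $3\|\Psi_j\|$. So, for every $u$,

$$
\sum_xf_{x,j}(u)^2\le36\,\varepsilon^{-1}\,\mathrm{wcol}_j\,e^{-2j\sqrt\varepsilon}.
$$

The vectors $m_{x,j}=\Omega^{1/2}f_{x,j}$ have at most $\mathrm{scol}_{j+1}$ nonzero entries each, and $\sum_ud_u=1$. Therefore

$$
\Big(\sum_x\|m_{x,j}\|_1^2\Big)^{1/2}\le6\,\varepsilon^{-1/2}a_j .\tag{4.4}
$$

Let $m_x=\sum_jm_{x,j}$ and $m'_x=\sum_{j<r}m_{x,j}$. Then $Q+\varepsilon\Omega=\sum_xm_xm_x^T$, and $m'_x$ has at most $k$ nonzero entries. For $Z\in F^k$ we have $m_x'^TZm'_x\ge0$ and $|Z_{uv}|\le1$. Hence

$$
C\bullet W-C\bullet Z+\varepsilon=\sum_xm_x^TZm_x\ge-\sum_x\|m_x-m'_x\|_1\,\|m_x+m'_x\|_1 .
$$

By the Cauchy–Schwarz and Minkowski inequalities and (4.4), the last sum is at most $72\,\varepsilon^{-1}(\sum_{j\ge r}a_j)(\sum_{j\ge0}a_j)$. ∎

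## 5. Consequences and comparison to other approaches.

### 5.1. The classes on which small blocks suffice.

Let $\mathcal G$ be a class of graphs closed under taking subgraphs. It has *strongly sublinear separators* if, for some $\alpha>0$, every $n$-vertex member has a set of $O(n^{1-\alpha})$ vertices whose removal leaves components of at most $2n/3$ vertices. Dvořák and Norin [12] proved that such a class has polynomial expansion. This means that, for some polynomial $p$, every depth-$r$ minor of a member has at most $p(r)$ edges per vertex.

**THEOREM 5.1.** *For a subgraph-closed class $\mathcal G$, the following are equivalent.*

(i) *$\mathcal G$ has strongly sublinear separators.*

(ii) *For some $a\ge1$, all $G\in\mathcal G$ and $0<\varepsilon<1$ satisfy $\gamma_k(G)\le\varepsilon$ whenever $k\ge(2\varepsilon^{-1}\log(2\Delta))^a$.*

(iii) *The same holds with $n$ in place of $\Delta$.*

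*In particular, if $\mathcal G$ has bounded degree, blocks of order polynomial in $1/\varepsilon$ suffice if and only if* (i) *holds.*

Deletion rates were derived from separators in [10, 11], for bounded degree or with a dependence on $n$. The proof below obtains the bound in terms of $\log(2\Delta)$ from Theorem 3.2.

*Proof.* (i)⇒(ii). Let $r=\lceil c_3\varepsilon^{-2}b^3\rceil$. Choose an integer $q\ge1$ with $6^q>p(7qr)$. We can take $q=O(\log(2b))$, with a constant depending on $\mathcal G$. Apply Theorem 3.2 with $g=8q+2$, and suppose that its second alternative holds. Pass to a subgraph of $\Gamma$ with minimum degree at least 7.

We use a standard contraction argument [9]. In this subgraph, take a maximal set of centers at pairwise distances greater than $2q$. Assign every vertex to its nearest center, breaking ties by a fixed order of the centers. Each cluster is connected, has radius at most $2q$, and contains the ball of radius $q$ about its center.

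By the girth bound, each cluster induces a tree with at least $6^q$ vertices, and two clusters are joined by at most one edge. A cluster with $N$ vertices therefore has at least $7N-2(N-1)\ge5\cdot6^q$ neighboring clusters. Contracting the clusters gives a minor of $G$ with more than $6^q$ edges per vertex. Its depth is at most $2q(2r+1)+r\le7qr$. This contradicts the choice of $q$.

Hence $\varphi_K(G)\le\varepsilon$ with $K=(2b)^{O(1)}$. Replacing $\varepsilon$ by $\varepsilon/2$ and using Theorem 2.4(i) proves (ii).

(ii)⇒(iii) holds because $\Delta\le n$.

(iii)⇒(i). Use (iii) with accuracy $c_1\varepsilon^{10}/\log^6(2n)$, and then apply Theorem 2.4(ii). For some $a'$, this gives $\varphi_K(G)\le\varepsilon$ whenever $K\ge(2\varepsilon^{-1}\log(2n))^{a'}$. In particular, some set $D$ of at most $\varepsilon|E|$ edges leaves treewidth less than $K$.

A graph of treewidth less than $K$ has at most $Kn$ edges and a balanced separator of at most $K$ vertices. Taking $\varepsilon=1/2$ shows that $|E|\le n\log^{O(1)}(2n)$. Now take $\varepsilon=n^{-1/(2a')}$. A balanced separator of $G-D$, together with the ends of the edges in $D$, is a balanced separator of $G$. Its size is at most $(n^{1/2}+n^{1-1/(2a')})\log^{O(1)}(2n)$. ∎

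### 5.2. Comparison with NSDP and domain decomposition.

Let $\mathcal S_R$ be the family of balls of radius $R$ in $G$, so that $\mathcal S_1$ gives NSDP. A class is *hyperfinite* if, for every $\varepsilon>0$, there is an $N$ such that each member can be split into components of at most $N$ vertices by deleting at most an $\varepsilon$ fraction of its edges. This is the combinatorial requirement behind domain decomposition.

**COROLLARY 5.2.** *For a subgraph-closed class $\mathcal G$ of bounded degree, the following are equivalent.*

(i) *$\sup_{G\in\mathcal G}\gamma(G,\mathcal S_R)\to0$ as $R\to\infty$.*

(ii) *$\sup_{G\in\mathcal G}\gamma_k(G)\to0$ as $k\to\infty$.*

(iii) *$\mathcal G$ is hyperfinite.*

*Proof.* By [24, Theorem 1.6], hyperfiniteness of such a class is equivalent to each of two conditions. The first is that $\sup_G\varphi_k(G)\to0$. The second is that, for every $\varepsilon>0$, there is an $N$ such that each member has a random edge set containing each edge with probability at most $\varepsilon$ and leaving components of at most $N$ vertices. (The theorem is stated there for random vertex sets, which is equivalent at bounded degree.)

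Balls of radius $R$ have bounded size, so (i) implies (ii). Theorem 2.4(ii) and the first condition show that (ii) implies (iii).

Assume (iii), take the random set $D$ of the second condition, and let $Z\in F^{\mathcal S_N}$. Each component of $G-D$ lies in a ball of radius $N$. Keeping the entries of $Z$ within components and setting the others to zero therefore gives a member of $F^{SDP}$. Its mean is within $\varepsilon$ of $Z$ on every edge. This proves (i). ∎

Thus, at bounded degree, if any choice of bounded blocks converges uniformly, enlarging the neighborhoods in NSDP also does. This qualitative corollary is the part of our work closest to [14].

*Example 1.* Consider a sensor network in the plane with radio range $r_d$ and at most $\lambda$ sensors in any axis-parallel square of side $r_d$. For an integer $m\ge2$, a randomly shifted grid of mesh $mr_d$ cuts each edge with probability at most $2/m$. It leaves components of at most $\lambda m^2$ sensors. The last step of the proof above gives $\gamma_k(G)\le2/m$ for $k\ge\lambda m^2$, independently of the number of sensors. By contrast, Lemma 4.2 shows that a graph of average degree above 12 and girth above $2L$ has $\gamma_k(G)\ge1/1600$. Bounded degree alone therefore gives no guarantee of accuracy.

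### 5.3. Comparison with chordal decomposition.

Theorem 4.3 gives explicit block orders when a minor is excluded.

**COROLLARY 5.3.** *Let $m\ge4$ and $0<\varepsilon<1$. If $G$ has no $K_m$ minor, then, regardless of its degrees, $\gamma_k(G)\le\varepsilon$ for every $k\ge c_4\,m^3\varepsilon^{-1/2}\log(m/\varepsilon)$.*

*Proof.* The connected flat decomposition of [20] gives a single order for which, for all $j\ge1$,

$$
\mathrm{scol}_j\le(m-1)(m-3)(2j+1),\qquad \mathrm{wcol}_j\le\binom{j+m-2}{m-2}(m-3)(2j+1).
$$

The second bound is at most $(j+1)^{2m}$. In Theorem 4.3 we then have $a_j\le(c_5m/\varepsilon)^{2m}e^{-j\sqrt\varepsilon/2}$. Some $r=O(m\varepsilon^{-1/2}\log(m/\varepsilon))$ makes the second term of that theorem at most $\varepsilon$. Finally, replace $\varepsilon$ by $\varepsilon/2$. ∎

*Example 2.* By Corollary 5.3, every planar graph has $\gamma_k(G)=O(k^{-2}\log^2k)$. On the other hand, the $2K\times2K$ grid has treewidth $2K$ and fewer than $8K^2$ edges. Deleting one edge lowers the treewidth by at most one, so this grid has $\varphi_K\ge1/(8K)$. Hence no inequality $\varphi_{ck}\le c\,\gamma_k$ with an absolute constant $c$ can hold, and some polynomial loss in Theorem 2.4(ii) is unavoidable.

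## 6. Future directions.

Theorem 2.4 determines the worst-case accuracy of SSDP from the sparsity graph, up to polynomial factors in the block order, the accuracy, and $\log(2\Delta)$. We have not optimized the exponents, and the value of $c_2$ given by the proof is large. It would be useful to know whether $K$ can be taken nearly linear in $k$.

We have not settled the role of the degree. Theorem 4.3 removes it when a single order has polynomially bounded weak coloring numbers. We leave open whether blocks of order polynomial in $1/\varepsilon$ alone suffice on every subgraph-closed class with strongly sublinear separators.

Finally, our lower bounds concern principal submatrices and worst-case data. Relaxations with auxiliary variables or a change of basis, and programs with special data, may behave better on the same graphs.
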